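# The random matrix ramp in the complex Sachdev-Ye-Kitaev model at fixed particle number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ fermions in $N$ orbitals with a complex Gaussian $k$-body interaction. This is the embedded Gaussian unitary ensemble, or the complex Sachdev-Ye-Kitaev (SYK) model with $q=2k$ at charge $m$. For all fixed $m\ge k\ge2$ and $N\to\infty$ we prove that the spectral form factor, filtered by a Gaussian energy window, has the linear ramp of the Gaussian Unitary Ensemble with the universal coefficient. The result holds at almost every energy with respect to the limiting level density, for times $t\le N^c$ and window widths between $(\log N)^C/t$ and $(\log N)^{-C}$, where $c$ and $C$ depend on $m$ and $k$. The collective fluctuations of the spectrum thus disappear from the filtered form factor after a time polylogarithmic in the dimension of the Hilbert space. The theorem covers the four-fermion interaction with any fixed number of particles, and the proof identifies the step that fails for $q=2$. We do not treat finite filling or distances of the order of the level spacing.

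## 1 Introduction

Hamiltonians with random two-body interactions were introduced to test whether the level statistics of Random Matrix Theory (RMT) survive when only a few particles interact at a time [1–3]. They have since returned as the complex SYK model [4]. Numerically, their spectra show large, smooth fluctuations from sample to sample, and RMT statistics appear once these are removed [5].

An analytical derivation has been missing. The $\sigma$-model of Verbaarschot and Zirnbauer [6] contains the RMT result together with corrections that are not under control. For $m$ fermions in $N$ orbitals with $k$-body forces, Benet, Rupp and Weidenmüller [7] argued for Wigner-Dyson statistics when $2k>m$ and for Poisson statistics when $k\ll m\ll N$. Srednicki [8] found a gap in the second argument. He also noted that the low orders of the $\sigma$-model predict RMT statistics even for free fermions.

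Our starting point is the work of Jia and Verbaarschot [9] on the Majorana model. They found numerically that a small number of long-wavelength modes accounts for the deviations from RMT. Extending an observation of [10], they explained this in part by showing that a double-trace chord diagram with many nested cross links collapses to a single-trace diagram of RMT size. They left two problems open. One is to control all the other diagrams. The other is that neither the nested diagrams nor the $\sigma$-model [11] distinguish $q=4$ from the integrable case $q=2$.

Other work on the SYK model includes saddle point and chord diagram derivations of the ramp [12, 13] and a systematic expansion of the collective modes [14]. Rigorous results include a central limit theorem for the leading collective mode [15] and a local law that controls the form factor at early times [16]. Mesoscopic RMT fluctuations have been proved for Wigner matrices [17] and for block matrices with coefficients of fixed size [18]. A ramp has also been proved in a symmetry sector of a specially constructed local Hamiltonian [19]. We know of no proof for the two-body ensemble with a general number of particles.

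In this paper we solve both problems of [9] for the complex model at fixed particle number, at times between a power of $\log N$ and a small power of $N$. Individual diagrams are as large as $N^{2m}$, while the ramp is of order $N^0$. We sum all diagrams down to this order.

The proof follows the line of one marked particle. The chords on this line act on the other particles through a $(k-1)$-body channel, which mixes when $k\ge2$. Long ladders of chords within one trace then cancel by oscillation, and long ladders between the two traces give the ramp. Since the particles are identical, a ladder may end on any particle at any time. We handle this with a stopping rule that isolates one long ladder in each diagram.

Several tools are borrowed. Interpolation in $1/N$ is the polynomial method of [20]. Ladder resummation and stopping rules are familiar from work on disordered systems [21, 22]. Our use of the matrix Dyson equation follows [23], but the flatness assumption made there fails here, and we replace it by an entropy inequality.

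The model and the theorem are given in section 2. Chord diagrams are introduced in section 3 and ladders in section 4. In section 5 we eliminate the long-wavelength fluctuations, and in section 6 we evaluate what remains. Section 7 contains concluding remarks. The estimates for the Dyson equation are proved in appendix A.

## 2 The complex SYK model

Let $c_1,\dots,c_N$ be fermionic annihilation operators, and put $c_{\mathsf a}=c_{a_k}\cdots c_{a_1}$ for $\mathsf a=\{a_1<\dots<a_k\}$. The Hamiltonian is
$$
H=N^{-k/2}\sum_{|\mathsf a|=|\mathsf b|=k}J_{\mathsf{ab}}\,c_{\mathsf a}^\dagger c_{\mathsf b},\tag{2.1}
$$
where $J$ is drawn from the Gaussian Unitary Ensemble (GUE) with $\mathbb E|J_{\mathsf{ab}}|^2=1$. We restrict $H$ to the $m$-particle space $\wedge^m\mathbb C^N$, of dimension $D=\binom Nm$, and denote its eigenvalues by $E_i$.

For fixed $m$ and $k$, the mean eigenvalue distribution converges to a compactly supported measure $\rho$ (see section 3.1). We call $E$ a *bulk energy* if
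$$
\liminf_{u\to0}\ u^{-1}\rho([E-u,E+u])>0 .
$$
This holds for $\rho$-almost every $E$. The filtered spectral form factor is $\mathbb E|Z|^2$, where
$$
Z=\sum_{i=1}^Df(E_i),\qquad f(x)=f_{t,\Delta}(x)=\exp\Big(it(x-E)-\frac{(x-E)^2}{2\Delta^2}\Big).\tag{2.2}
$$

**Theorem 1.** *Fix $m\ge k\ge2$. There are $C_*,c_*>0$, depending only on $m$ and $k$, such that for every fixed bulk energy $E$,*
$$
\mathbb E|Z|^2=\frac{t\Delta}{2\sqrt\pi}\Big(1+O(\Delta^{1/4})\Big),\qquad \mathbb EZ=O(N^{-1/2})\tag{2.3}
$$
*as $N\to\infty$, uniformly for*
$$
0<t\le N^{c_*},\qquad \frac{(\log N)^{C_*}}{t}\le\Delta\le(\log N)^{-C_*}.
$$

The leading term equals $\frac t{2\pi}\int|f|^2$, which is the GUE ramp. Independent levels would give a result of order $D\Delta$. For comparison, the variance of the smooth statistic $\sum_iE_i$ is of order $N^{2(m-k)}$.

We write $\ell=\log N$. Constants $C,c$ may change from line to line. When they appear as exponents they depend only on $m$ and $k$. We choose $C_*$ large and $c_*$ small after all of them. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. The normalized trace is $\operatorname{tr}$, the operator norm is $\|\cdot\|$, and $\|x\|_2^2=\operatorname{tr}x^*x$. Finally, $\bar f(z)=\overline{f(\bar z)}$.

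## 3 Double-trace moments

### 3.1 Chord diagrams

Let $V$ be a GUE matrix on $(\mathbb C^N)^{\otimes k}$ with entries of variance $N^{-k}$. On $(\mathbb C^N)^{\otimes m}$ put
$$
H=\frac1{k!}\sum_IV_I,\qquad P=\frac1{m!}\sum_{\pi}\operatorname{sgn}(\pi)\,\pi .
$$
Here $I$ runs over ordered $k$-tuples of distinct particles and $\pi$ over permutations of the particles. The operator $H$ commutes with permutations, and on the range of $P$ it is (2.1). We have $\|H\|\le C\|V\|$, and the standard GUE bound gives $\mathbb P(\|V\|>u)\le Ce^{-cN^2u^2}$ for $u\ge3$.

We will replace $f$ by a product of polynomials of total degree $O(t^2)$ and expand
$$
F(N)=\mathbb E\,\operatorname{Tr}\big(Pf(H)\big)\operatorname{Tr}\big(P\bar f(H)\big)
$$
by Wick's theorem. A *diagram* consists of a permutation and a word in the *letters* $V_I$ for each trace, together with a pairing of the letters by *chords*. It also records which factor of $f$ each letter comes from. We refer to the position along a word as time. The permutation sits at the *origin* of the trace.

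Each trace has $m$ *lines*, one for each particle, which the permutation joins into circles. A letter has $k$ *legs*, on distinct lines. A chord consists of $k$ *ribbons*, which join corresponding legs of its two letters. The two legs of a ribbon are *partners*. The value of a diagram is an $N$-independent coefficient times $N^\chi$, where
$$
\chi=\#\{\text{index loops}\}-\#\{\text{ribbons}\}=\sum_{\text{components}}(2-2g-b).\tag{3.1}
$$
The sum is over the connected components of the orientable surface formed by the circles and ribbons, with genus $g$ and $b$ circles. In particular $\chi\le2m$. For a single trace the same expansion shows that the normalized moments converge, which defines $\rho$.

For two weighted sums of diagrams we write $F\simeq F'$ if their coefficients of $N^\chi$ differ negligibly for $0\le\chi\le2m$.

### 3.2 Interpolation in $1/N$

**Lemma 2** (cf. [20]). *Let $\Psi$ be a polynomial of degree at most $u$, and let $L_0\ge4u^2$ be an integer. If $|\Psi(1/L)|\le a$ for all integers $L_0\le L\le L_0^2$, then $|\Psi^{(j)}|\le2aL_0^{2j}$ on $[0,1/L_0]$.*

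*Proof.* On this interval the Markov brothers' inequality gives $\sup|\Psi'|\le2u^2L_0\sup|\Psi|$. Every point is within $L_0^{-2}$ of one of the points $1/L$, so $\sup|\Psi|\le a+\frac12\sup|\Psi|$. Now apply the inequality $j$ times. ∎

Put $L_*=\lceil N^{1/10m}\rceil$. All our diagrams have $O(t^2)$ letters. We vary the number of orbitals while keeping the polynomials and the weights of the diagrams fixed. Lemma 2 then has three consequences.

* **(P1)** If a double-trace sum $F'(L)$ is negligible for $L_*\le L\le N$, then $F'\simeq0$.
* **(P2)** If $|F'(L)|\le CL^{2m}$ for these $L$, then $F'(N)$ equals the sum of its terms with $\chi\ge0$, up to $O(N^{-1/2})$.
* **(P3)** A polynomial in $1/L$ of degree $O(t^2)$ that is bounded by $t^C$ for all $L\ge Ct^4$ differs from its constant term by $O(t^C/L)$.

In (P1) and (P2) we take $\Psi(1/L)=L^{-2m}F'(L)$ and $L_0=L_*$. The estimates below are written for $N$ orbitals. They hold equally for every $L_*\le L\le N$, with $t$, $\Delta$ and $\ell$ unchanged.

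### 3.3 Parallel ribbons

An arc of a circle is *closed* if its legs are joined among themselves by non-crossing ribbons. An arc without legs is closed. A *window* is one of the polynomial factors in the first trace. Given a window and a marked line, a leg on that line in the window is *free* if it belongs to no closed arc contained in the window. Consecutive free legs are separated by closed arcs.

**Lemma 3.** *There is $K=K(m)\ge3$ such that every diagram with $\chi\ge0$ has the following properties.*

1. *The free legs of a window split into at most $K$ consecutive groups. In each group the partners lie on one line, in decreasing order of time, and are separated by closed arcs.*
2. *Fewer than $K$ windows contain, on some line, a free leg whose partner is in the same window.*

*Proof.* Put a puncture wherever a line crosses an origin. For the first statement, also puncture both ends of the marked line in the window. Repeatedly delete ribbons whose legs are adjacent with no puncture between them. Each deletion removes one ribbon and one index loop, so $\chi$ is unchanged.

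Let the degree of an index loop be the number of ribbon sides on it. Then $\sum(\deg-2)=-2\chi\le0$. Unpunctured loops now have degree at least two, and at most $2m+2$ loops are punctured. Hence the loops that are punctured or have degree at least three have bounded total degree.

Every other loop lies between two parallel ribbons. The surviving ribbons therefore form a bounded number of chains of parallel ribbons. No chain closes on itself, since every circle has a puncture. Along a chain, one leg moves forward in time and the other moves backward.

With the two extra punctures, the surviving legs on the marked line in the window are exactly the free legs. This proves the first statement. Without the extra punctures, the ribbon of a free leg whose partner is in the same window still survives. Two ribbons of one chain cannot lie within two different windows, because their legs move in opposite directions. This proves the second statement. ∎

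## 4 Spectral density and ladders

Mark one particle. Put $n=m-1$, $\mathcal V=\wedge^n\mathbb C^N$ and $d=\dim\mathcal V$. The range of $P$ lies in $\mathcal V\otimes\mathbb C^N$. Let $H_0$, acting on $\mathcal V$, be the part of $H$ with no leg on the marked line.

The sum over chords with a ribbon from a marked line to a marked line is
$$
\frac1N\sum_{\alpha,\mu,\nu}(O_\alpha\otimes e_{\mu\nu})\otimes(O_\alpha\otimes e_{\nu\mu}).
$$
The $e_{\mu\nu}$ are matrix units and the $O_\alpha$ are Hermitian $(k-1)$-body operators on $\mathcal V$. They define the *rung*
$$
\mathcal S[x]=\sum_\alpha O_\alpha xO_\alpha=\frac1{kN^{k-1}}\sum_{|\mathsf a|=|\mathsf b|=k-1}c_{\mathsf a}^\dagger c_{\mathsf b}\,x\,c_{\mathsf b}^\dagger c_{\mathsf a}.\tag{4.1}
$$
Here $\mathcal S[1]=s$ is a scalar of order one. We will also use *complete chords*, which are the chords of the model with $k=m$. They have a ribbon on every line. Their rung is $\mathcal E[x]=\frac d{mN^n}\operatorname{tr}x$.

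Let $G(z)=(z-H)^{-1}$. For a polynomial $\phi$, the sum over words in $\phi(H)$ with distinguished letters replaced by $A_1,\dots,A_u$ is
$$
\oint\frac{dz}{2\pi i}\,\phi(z)\,G(z)A_1G(z)\cdots A_uG(z).\tag{4.2}
$$
If the marked line is required to be a closed arc in one of these resolvents, that resolvent is replaced by
$$
M(z)=(\mathrm{id}\otimes\varphi)(z-H_{\rm free})^{-1}=\int\frac{\mu(dx)}{z-x},\qquad H_{\rm free}=H_0\otimes1+\sum_\alpha O_\alpha\otimes s_\alpha .
$$
The $s_\alpha$ are free semicircular variables with trace $\varphi$. The letters of $H_0$ are not contracted in $M$, so $M$ still depends on $V$. It satisfies the Dyson equation [23, 24]
$$
M^{-1}=z-H_0-\mathcal S[M].\tag{4.3}
$$
For $\operatorname{Im}z=-\eta<0$ put $Y=\operatorname{Im}M>0$ and $\Gamma=\mathcal S[Y]+\eta$. Then (4.3) gives
$$
Y=M\Gamma M^*=M^*\Gamma M .\tag{4.4}
$$
We fix $R$ so that the spectra of $H$ and $H_{\rm free}$ lie in $[1-R,R-1]$ when $\|V\|\le3$.

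A *ladder* consists of $j$ chords whose marked ribbons are separated by closed arcs on both sides. It contributes $N^{-1}\sum e_{\mu\nu}\otimes e_{\nu\mu}$ times
$$
\mathcal L_j(z,z')=\sum_{\alpha_1,\dots,\alpha_j}O_{\alpha_1}M(z)\cdots M(z)O_{\alpha_j}\otimes O_{\alpha_j}M(z')\cdots M(z')O_{\alpha_1}.
$$
Identifying $A\otimes B$ with the map $x\mapsto AxB$, we have
$$
\mathcal L_j(z,z')=\mathcal S\,\mathcal T_{z,z'}^{\,j-1},\qquad\mathcal T_{z,z'}[x]=M(z)\,\mathcal S[x]\,M(z').
$$
Norms of such maps refer to the operator norm unless stated otherwise.

Suppose $\|V\|\le3$, $|z|,|z'|\le R$ and $\operatorname{Im}z=\operatorname{Im}z'=-1/t$. Then $c/t\le Y\le t$. By (4.4), the positive maps $\mathcal T_{z,\bar z}$ and $\mathcal T_{\bar z,z}$ do not increase $Y$. The Cauchy-Schwarz inequality therefore gives
$$
\|\mathcal T_{z,z'}^{\,j}\|\le Ct^2\quad\text{for all }j.\tag{4.5}
$$

The analytic input to the proof is the following result, proved in appendix A.

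**Proposition 4.** *The measure $\operatorname{tr}\mu$ has a density bounded by $C$. Suppose further that $\|V\|\le3$, and that for some $E'$ with $|E'-E|\le\ell\Delta$,*
$$
\limsup_{\eta\downarrow0}\operatorname{tr}Y(E'-i\eta)\ge\rho_0,\tag{4.6}
$$
*where $\rho_0>0$ is fixed. Then there are deterministic $\delta,\epsilon$ of the form $\ell^{-C}$ such that $M$ continues analytically from below to the disc $|z-E|\le\delta$. For $z,w$ in this disc:*

* **(a)** *$\|M(z)\|\le\ell^C$. At $z=E$, both $Y$ and $\Gamma$ lie between $\ell^{-C}$ and $\ell^C$.*
* **(b)** *$\|(1-\zeta\mathcal T_{z,w})^{-1}\|\le\ell^C$ for $|\zeta-1|\le\delta$.*
* **(c)** *The map $\bar{\mathcal T}_{z,w}[x]=M(z)\mathcal S[x]M(\bar w)^*$ satisfies*
$$
\bar{\mathcal T}_{z,w}^{\,j}=\lambda^j\Pi+O\big(\ell^C(1-\delta)^j\big),\qquad\Pi[x]=p\operatorname{tr}(p'x).
$$
*Here $\|p\|,\|p'\|\le\ell^C$ and $|\lambda-1|\le\ell^C(|z-E|+|w-E|)$. At $z=w=E$ we have $\Pi[x]=Y\operatorname{tr}(\Gamma x)/\operatorname{tr}(\Gamma Y)$.*
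* **(d)** *The $j$-th power of $x\mapsto M(z)(\mathcal S-\epsilon\mathcal E)[x]M(\bar w)^*$ has norm at most $N^C(1-\delta)^j$.*

Part (b) describes ladders whose two sides approach the real axis from the same half plane. Parts (c) and (d) describe opposite half planes.

We next compare $H$ with $H_{\rm free}$ at leading order. Let $\phi$ have degree $O(t^2)$ and be bounded by $t^C$ on $[-R,R]$. Let $\operatorname{tr}_0$ be the normalized trace over the marked particle. Then, on $\mathcal V\otimes\mathbb C^N$,
$$
\mathbb E\operatorname{tr}\phi(H),\ \ \mathbb E\operatorname{tr}\mu(\phi)=\int\phi\,d\rho+O\Big(\frac{t^C}N\Big),\qquad
\mathbb E\big\|m\operatorname{tr}_0\big(P\phi(H)\big)-\mu(\phi)\big\|_2^2\le\frac{t^C}N .\tag{4.7}
$$
Indeed, multiply by $d/N^n$ and expand in diagrams. By (3.1), the constant terms come from trivial permutations with every circle bounding its own disc. The marked lines are then closed arcs, so these terms are the same for $H$ and $H_{\rm free}$. Now apply (P3).

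In particular $\rho$ has a bounded density. Equation (4.7) also applies to the Gaussians used below, which are approximated with negligible error by Taylor polynomials of degree $O(t^2)$.

Since $E$ is a bulk energy, $\mathbb E\operatorname{tr}\mu(|f|)\ge c\Delta$. The quantity $\operatorname{tr}\mu(|f|)$ is a $C/\Delta$-Lipschitz function of $V$. By Gaussian concentration it exceeds $c\Delta/2$ except with probability $\exp(-cN^2\Delta^4)$. When it does, the density of $\operatorname{tr}\mu$ is bounded below on a subset of $[E-\ell\Delta,E+\ell\Delta]$ of positive measure, so (4.6) holds.

The hypotheses of proposition 4 thus hold with probability at least $1-e^{-N}$. Every diagram sum below is the expectation of a polynomial bounded by $(N+\|V\|)^{Ct^2}$. The exceptional event therefore contributes negligibly, and we omit it from now on.

## 5 Elimination of the long-wavelength fluctuations

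### 5.1 Windows

Choose integer scales
$$
S_0<J_{1,1}<\dots<J_{1,K}<\tau_1<J_{2,1}<\dots<J_{2,K}<\tau_2<\dots<\tau_K,
$$
each the tenth power of the one before. We take $S_0$ to be a sufficiently large power of $\ell$, rounded up, so that in particular $S_0\ge\ell^2/\delta$. All scales are at most $\ell^C$. Put $\tau_0=1$ and factorize
$$
f=g_1^{\tau_0}g_2^{\tau_1}\cdots g_K^{\tau_{K-1}}\,h,\qquad g_r=f_{\tau_r,\,\tau_r^{-1/2}}.
$$
The factor $h$ is again of the form (2.2), with parameters close to $t$ and $\Delta$. Each factor $g_r$ is a *window of rank $r$*.

Replace $g_r$ and $h$ by Taylor polynomials of degrees $C\tau_r$ and $Ct^2$. Their relative errors on $|z|\le2R$ are at most $e^{-\tau_r}$ and $e^{-t}$. Hence $\mathbb E|Z|^2-F(N)$ is negligible, and (P2) applies to $F$.

We will repeatedly use
$$
|f_{t',\Delta'}(E+x+iy)|=\exp\Big(-t'y+\frac{y^2-x^2}{2\Delta'^2}\Big).
$$
Let $\phi$ be $g_r$, or $f$, or the product of $h$ with all windows of rank greater than $r$. Its parameters satisfy $t'\Delta'\ge\sqrt{\tau_r}$ and $\Delta'\le\tau_r^{-1/2}$. In (4.2) we integrate over the rectangle with sides $\operatorname{Re}z=\pm R$, $\operatorname{Im}z=-1/t$ and $\operatorname{Im}z=\Delta'$.

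The *central segment* is the part of the lower side with $|\operatorname{Re}z-E|\le\tau_r^{-1/4}$. There $|\phi|\le C$. On the rest of the contour,
$$
|\phi|\le Ce^{-\sqrt{\tau_r}/2}.\tag{5.1}
$$
The same bound holds on the other three sides of the *small rectangle*, which has the central segment as its base and its top at $\operatorname{Im}z=\Delta'$. For $\bar f$ and $\bar f'$ we use the mirror images of these contours. The derivative costs a factor $t^C$.

### 5.2 A stopping rule

A sequence of legs is a *run* if their partners lie in a single trace and are met in the given order on going backward once around that trace, starting at the first partner. Choose independent random lengths
$$
j_{r,i}=J_{r,i}+\operatorname{Binomial}(J_{r,i},\tfrac12).
$$

We explore a diagram in rounds $r=1,\dots,K$. In round $r$, take the first window of rank $r$ that contains no partner of a previously examined leg. It exists, because fewer than $\tau_{r-1}$ legs have been examined. Mark one of its lines uniformly at random.

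Examine the free legs on this line in order. Start a new run whenever the next leg cannot be appended to the current run. Abandon the round as soon as a leg has its partner in the same window or would start run number $K+1$. Otherwise stop when one of the following occurs:

* **(A)** there are no more free legs;
* **(B)** the $i$-th run reaches length $j_{r,i}$.

If both occur together, we count the stop as (B).

By lemma 3, for a diagram with $\chi\ge0$ no window has more than $K$ runs, and at least one round is not abandoned. The exploration therefore stops with probability one. Weighting each diagram by the probability of each kind of stop, we obtain
$$
F\simeq F_A+F_{B,1}+F_{B,2}.
$$
Here $F_{B,1}$ and $F_{B,2}$ collect the stops whose final run has its partners in the first and the second trace, respectively.

### 5.3 Summation of the diagrams

Consider stops of type (A) in round $r$, or of type (B) at run $i$ of round $r$. Let $S$ be the scale that precedes $\tau_r$ in the first case, and the scale that precedes $J=J_{r,i}$ in the second. In case (A) there is no final run.

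Windows of rank less than $r$ are *old*. The *regions* are the other windows of rank $r$, the product of $h$ with the windows of higher rank, and the second trace. A letter outside the current window is *fixed* if it lies in an old window, or if it carries the partner of an examined leg that is not in the final run. There are at most $CS^2$ regions and fixed letters.

If the final run has its partners in the second trace, we use cyclicity to place the origin of that trace just after the first partner. This replaces $\bar f$ by $\bar f'$ in (4.2).

Let $j_0$ be the number of legs of the final run with partners in old windows. Split its other legs into maximal ladders. Two consecutive legs belong to the same ladder if their partners lie on one line in one region and are separated by a closed arc during which no fixed letter occurs.

A run goes around a trace at most once. By lemma 3, it therefore has at most $CS^2$ ladders if $\chi\ge0$. We discard terms with more ladders, which does not affect the relation $\simeq$.

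A *pattern* records:

* the random choices made before the final run;
* the words in the old windows and the chords between their letters;
* the regions and relative order of all fixed letters and ladder sides, and their attachment to the examined legs.

It does not record the ladder lengths $j_1,\dots,j_u$. The pattern determines the course of the exploration. The number of patterns, weighted by the absolute values of their coefficients, is at most $e^{S^3}$.

The sum over the diagrams of one pattern has the form
$$
\mathbb E\oint\prod\frac{\phi(z_\bullet)\,dz_\bullet}{2\pi i}\sum_{j_1,\dots,j_u\ge1}\mathbb P\big(j_{r,i}=j_0+\dots+j_u\big)\,
\mathcal N\big(\mathcal L_{j_1}(z,z_1),\dots,\mathcal L_{j_u}(z,z_u)\big).\tag{5.2}
$$
There is one integration variable for each region and one, $z$, for the current window. The variable $z_a$ belongs to the region containing ladder $a$. The form $\mathcal N$ is multilinear, does not depend on the lengths, and has norm at most $N^{CS^2}$ on the contours. In case (A) the ladders and the probability are absent.

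To derive (5.2), first consider the current window. All its examined legs have partners outside it. The window therefore consists of these legs, each preceded by $M(z)$, followed by a last factor $M(z)$ in case (A) or $G(z)$ in case (B).

In the regions, the gaps between fixed letters and ladder sides are resolvents. If two ladder sides are adjacent, maximality is imposed by subtracting the term in which they lie on one line and are joined by $M$.

The prescribed chords of the fixed letters are written out in matrix units. Further chords between old letters are excluded by inclusion-exclusion. All remaining letters are kept as random matrices, and the expectation contracts them. There are $O(S^2)$ factors and subtractions, each costing at most $N^C$.

It remains to see that only the restrictions of $M$ and $O_\alpha$ to $\mathcal V$ occur. Runs do not refer to lines, and marked lines are chosen uniformly. We may therefore average over relabellings of the lines in each old window, each other fixed letter and each ladder side. After this, every factor outside the current window commutes with $P$, so $P$ can be inserted on both sides of the current window and of each ladder side. A ladder side $A$, summed over its line, becomes $mPAP$. This proves (5.2).

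### 5.4 Stops that do not contribute

By (5.1) we may restrict every integral in (5.2) to its central segment. Indeed, all other factors, including the number of patterns, are together at most $\exp(CJ_{r,K}^3)$, whereas $\sqrt{\tau_r}=J_{r,K}^5$.

In case (A) the integrand depends on $z$ only through $g_r(z)$ and $M(z)$. By proposition 4(a) we can move the central segment to the other three sides of the small rectangle. The result is negligible by (5.1). Hence $F_A\simeq0$ by (P1).

For $F_{B,1}$, the variables $z,z_1,\dots,z_u$ all lie just below the real axis. The sum over lengths in (5.2) equals
$$
\oint\frac{d\zeta}{2\pi i\zeta}\ \zeta^{j_0+u-J}\Big(\frac{1+\zeta^{-1}}2\Big)^J\,
\mathcal N\big(\mathcal S(1-\zeta\mathcal T_{z,z_1})^{-1},\dots,\mathcal S(1-\zeta\mathcal T_{z,z_u})^{-1}\big),\tag{5.3}
$$
integrated around $\zeta=0$. By (4.5) and proposition 4(b), we can enlarge the contour to the boundary of
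$$
\{|\zeta|\le1-1/J\}\cup\{|\zeta-1|\le\delta\},
$$
and each inverse remains bounded by $N^C$. On this boundary $v=1/\zeta$ satisfies $|v|\le1+2/J$ and $|1-v|\ge\delta/2$. Since $|1+v|^2=2+2|v|^2-|1-v|^2$, the integral is at most $N^{CS^2}e^{-cJ\delta^2}$.

As $J=S^{10}$, this remains negligible after summation over patterns. Hence $F_{B,1}\simeq0$.

### 5.5 Cross links

Call a stop in $F_{B,2}$ *simple* if it occurs in round 1 and the examined legs are as follows. The first $c\ge0$ legs have their partners in the first trace. If $c\ge1$, the arc from the partner of the $c$-th leg, through the origin, to that leg is closed. The remaining legs form the final run, which is a single ladder. Let $F_{\rm simple}$ be the sum over simple stops.

**Lemma 5.** $F_{B,2}\simeq F_{\rm simple}$.

*Proof.* In each ladder of the final run, replace every rung except the first by $\mathcal S-\epsilon\mathcal E$. The ladders have total length at least $J-CS^2$, and their two sides are integrated in opposite half planes. By proposition 4(d), the modified $F_{B,2}$ is negligible. So is the modified $F_{\rm simple}$, whose explicit form is given in (6.1) below.

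Expand the modified rungs. The terms without $\mathcal E$ are the original sums. The other terms are diagrams in which at least one chord of the final run has become a complete chord. By (P1) it suffices to show that such a diagram has $\chi<0$ unless its stop is simple.

A complete chord connects every circle to the other trace. By (3.1), $\chi\le0$, with equality only if every component is an annulus. Assume equality and cut along the first complete chord. The surface falls into $m$ discs. Each is bounded by one turn of a line in the first trace and one turn of a line in the second, and the ribbons in it do not cross.

Thus a ribbon within the first trace joins two legs of the same turn and encloses a closed arc. The ribbons from a given turn to the second trace arrive on one turn, in reversed order.

Suppose the stop occurred after round 1. The complete chord then lies outside the first window, and no free leg of that window has its partner inside it. The free legs come in three consecutive groups, with partners earlier on the same turn, in the second trace, and later on the same turn. Each group is a run. Since $K\ge3$, round 1 could not have been abandoned, which is a contradiction.

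The stop therefore occurs in round 1. The examined legs before the complete chord belong to the first two of these groups. The first group is one run and encloses a closed arc. The second is also one run, so it is the beginning of the final run.

Finally, two consecutive marked ribbons of the final run bound a disc in their annulus. Their partners are therefore separated by a closed arc. This arc does not pass the complete chord, so it is shorter than one turn. There are no fixed letters in the second trace. The final run is thus a single ladder, and the stop is simple. ∎

We have shown that
$$
F\simeq F_{\rm simple}.\tag{5.4}
$$
For a single trace the same exploration has no term $F_{B,2}$. By (P2) this proves $\mathbb EZ=O(N^{-1/2})$.

## 6 Spectral form factor

Write $f=g_1h_1$. Relabel the lines in $h_1$ so that the permutation sits at the end of the first window. The definition of a simple stop gives
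$$
F_{\rm simple}=\mathbb E\oint\frac{dz_1\,dz\,dw}{(2\pi i)^3}\,h_1(z_1)g_1(z)\bar f'(w)\sum_{c,j}p_{c,j}\,\frac mN\sum
\operatorname{Tr}\big[G(z_1)\,(A_cL\otimes e_{\mu\nu})\,G(z)P\big]\operatorname{Tr}\big[(L'\otimes e_{\nu\mu})\,G(w)P\big].\tag{6.1}
$$
The last sum is over $\mu,\nu$ and the terms $L\otimes L'$ of $\mathcal L_j(z,w)$. The factor $m$ counts the line of the partners. The weights and prefactors are
$$
\begin{aligned}
p_{0,j}&=\mathbb P(j_{1,1}=j),&A_0&=M(z),\\
p_{c,j}&=\mathbb P(j_{1,1}>c)\,\mathbb P(j_{1,2}=j),\qquad&A_c&=\mathcal S\mathcal T_{z_1,z}^{\,c-1}[M(z_1)M(z)]\,M(z)\quad(c\ge1).
\end{aligned}
$$

### 6.1 Reduction to a single trace

Restrict the integrals to the central segments. With $\mathcal T=\mathcal T_{z_1,z}$,
$$
\sum_{c\ge1}\mathbb P(j_{1,1}>c)\,\mathcal T^{c-1}=(1-\mathcal T)^{-1}\Big(1-\sum_j\mathbb P(j_{1,1}=j)\,\mathcal T^{j-1}\Big).
$$
The last sum is negligible by the estimate for (5.3). Differentiating (4.3) gives $(1-\mathcal T_{z,z})^{-1}[M^2]=-M'$.

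Now close the small rectangles, moving their vertical sides slightly if they pass near a pole. Inside them the only singularities are the poles of the resolvents, and the ladder is bounded by proposition 4(c). Up to a negligible error,
$$
F_{\rm simple}=\mathbb E\sum_{i,i'}f(E_i)\,\bar f'(E_{i'})\,\kappa_{ii'}(E_i,E_{i'}),
$$
where only eigenvalues within $\ell\Delta$ of $E$ matter. The function $\kappa_{ii'}(z,w)$ is analytic for $|z-E|,|w-E|\le\tau_1^{-1/4}$.

In this polydisc $|\lambda|^j\le C$. By proposition 4(c), $\kappa_{ii'}$ is, up to a negligible error, a sum of two terms of the form
$$
\frac m{dN}\langle i|A|i'\rangle\langle i'|B|i\rangle,\qquad\|A\|,\|B\|\le\ell^C,
$$
where $|i\rangle$ is the eigenvector with eigenvalue $E_i$. For all vectors $a,b$ it follows that
$$
\sum_{i,i'}|a_i|\,|b_{i'}|\,|\kappa_{ii'}(z,w)|\le\frac{\ell^C}{D}\Big(\sum_i|a_i|^2\Big)^{1/2}\Big(\sum_i|b_i|^2\Big)^{1/2}.
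$$

By (4.7), $\mathbb E\sum|f(E_i)|^2\le CD\Delta$ and $\mathbb E\sum|f'(E_i)|^2\le CDt^2\Delta$. Cauchy's formula on the polydisc therefore lets us replace $\kappa_{ii'}(E_i,E_{i'})$ by $\kappa_{ii'}(E,E)$, with total error $O(\ell^Ct\Delta^2)$. We obtain
$$
F_{\rm simple}=m\,\mathbb E\operatorname{tr}\big(Pf(H)\,A\,P\bar f'(H)\,B\big)+O(\ell^Ct\Delta^2),\tag{6.2}
$$
where the trace is over $\mathcal V\otimes\mathbb C^N$ and
$$
A=(1-\mathcal S[M'])\,M\Gamma,\qquad B=\frac{\Gamma}{\operatorname{tr}(\Gamma Y)}.
$$
All quantities in $A$ and $B$ are evaluated at $E$.

### 6.2 The universal coefficient

We have $M(1-\mathcal S[M'])M=-M'$ and $M\Gamma M^*=Y$. Writing $2iY=M-M^*$ and using the symmetry of $\mathcal S$, we find
$$
2i\operatorname{tr}(AY)=-\operatorname{tr}(M'\Gamma)-\operatorname{tr}\big((1-\mathcal S[M'])Y\big)=-\operatorname{tr}Y.
$$
Hence $A^\circ=A-\frac i2$ and $B$ satisfy
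$$
\operatorname{tr}(A^\circ Y)=0,\qquad\operatorname{tr}(BY)=1.\tag{6.3}
$$
These identities remove all dependence on $m$, $k$ and $E$.

**Lemma 6.** *With $v=|f|^{1/2}$ we have $\mathbb E\|v(H)A^\circ v(H)\|_2^2\le\ell^C\Delta^2$.*

*Proof.* Put $z=E-i\Delta$. Evaluating $M$, $M'$ and $Y$ at $z$ changes $A^\circ$ by $O(\ell^C\Delta)$. After this change they can be approximated, with negligible error, by $\mu(\phi)$ for deterministic polynomials $\phi$ of degree at most $t$. The argument for (4.7) then allows us to replace $H$ by $H_{\rm free}$, with error $t^C/N$. Having done so, we restore $A^\circ$.

Since $v(x)^2\le C\Delta\operatorname{Im}(z-x)^{-1}$, it suffices to bound $\operatorname{tr}(A^{\circ*}X)$ by $\ell^C$, where
$$
X=(\mathrm{id}\otimes\varphi)\big[(z_1-H_{\rm free})^{-1}A^\circ(z_2-H_{\rm free})^{-1}\big],\qquad z_1,z_2\in\{z,\bar z\}.
$$
Summing the non-crossing diagrams gives $X=M(z_1)(A^\circ+\mathcal S[X])M(z_2)$. For $z_1=z_2$ the bound follows from proposition 4(b) or its adjoint.

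For $(z_1,z_2)=(z,\bar z)$ we have $\|X\|\le\|A^\circ\|\,\|Y(z)\|/\Delta$. Therefore $(1-\bar{\mathcal T}_{E,E})X=O(\ell^C)$. By proposition 4(c), $X$ is a multiple of $Y$ plus $O(\ell^C)$, and the multiple of $Y$ drops out by (6.3). The remaining case follows by cyclicity, with $A^\circ$ replaced by its adjoint. ∎

We have $|f/v|=v$, $|f'/v|\le Ct$ and $\mathbb E\|v(H)\|_2^2\le C\Delta$. By lemma 6 and the Cauchy-Schwarz inequality, replacing $A$ by $i/2$ in (6.2) costs $O(\ell^Ct\Delta^{3/2})$.

By (4.7), what remains is $\frac i2\,\mathbb E\operatorname{tr}\big(B\,\mu(f\bar f')\big)$, up to $O(t^CN^{-1/2})$. Near $E$ the density of $\mu$ is $Y(E)/\pi+O(\ell^C|x-E|)$. Using (6.3) once more,
$$
F_{\rm simple}=\frac i{2\pi}\int f\bar f'\,dx+O(\ell^Ct\Delta^{3/2})=\frac{t\Delta}{2\sqrt\pi}\big(1+O(\ell^C\Delta^{1/2})\big).\tag{6.4}
$$

This holds for every number of orbitals between $L_*$ and $N$, so (P2) applies to $F_{\rm simple}$ as well as to $F$. By (5.4), $F(N)=F_{\rm simple}(N)+O(N^{-1/2})$. For $C_*$ large, (6.4) proves theorem 1. ∎

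## 7 Discussion and conclusions

At fixed particle number, the complex SYK model has the separation of scales that [9] found numerically for Majorana fermions. The diagrams responsible for collective fluctuations exceed the ramp by powers of $N$. They cancel in the filtered form factor once the time exceeds a power of $\log D$. What survives is a single long ladder between the two traces, and (6.3) fixes its coefficient to be that of the GUE.

The proof also shows where $q=2$ differs. The propagator of the $\sigma$-model is built from the $k$-body channel acting on all particles, which has a spectral gap even for $k=1$. The ladders that control the full expansion are built from the channel (4.1), which has rank $k-1$. For $k=1$ this channel is the identity, and the mixing estimates of appendix A fail. For every $k\ge2$ they hold.

The constants deteriorate rapidly with $m$, so the argument does not reach finite filling or the Majorana model. It also stops far below the Heisenberg time, and it does not decide the distribution of nearest-neighbor spacings discussed in [7, 8]. We have treated complex couplings only.

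## A Proof of proposition 4

Put $\hat{\mathcal S}=\mathcal S/s$. This is the channel that removes $k-1$ particles and adds them back at random. It is self-adjoint, and by [7] its eigenvalues are proportional to
$$
\binom{n-\nu}{k-1}\binom{N-n+k-1-\nu}{k-1},\qquad0\le\nu\le n,
$$
where $\nu=0$ belongs to the identity matrix alone. Since $k\ge2$,
$$
\|\hat{\mathcal S}[x]\|_2\le\theta\|x\|_2\quad\text{if }\operatorname{tr}x=0,\qquad\theta=1-\frac1{2n}.\tag{A.1}
$$

For a density matrix $\omega$ on $\mathcal V$, let $\Theta(\omega)=\log d-\operatorname{Ent}(\omega)$, where $\operatorname{Ent}$ is the von Neumann entropy. Let $\omega'$ be its $(n-1)$-particle marginal. The chain rule and strong subadditivity [25] give $\operatorname{Ent}(\omega)\ge n(\operatorname{Ent}(\omega)-\operatorname{Ent}(\omega'))$.

The state $\hat{\mathcal S}[\omega]$ is obtained from $\omega'$ by a channel that preserves maximally mixed states. Monotonicity of relative entropy therefore gives
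$$
\Theta(\hat{\mathcal S}[\omega])\le\Big(1-\frac1n\Big)\Theta(\omega)+C.\tag{A.2}
$$

### A.1 The self-energy is bounded

Let $\operatorname{Im}z<0$. Put $y_{\mathsf b}=c_{\mathsf b}Mc_{\mathsf b}^\dagger$ and $y=(kN^{k-1})^{-1}\sum_{\mathsf b}y_{\mathsf b}$, so that $\mathcal S[M]=\sum_{\mathsf a}c_{\mathsf a}^\dagger yc_{\mathsf a}$. Let $p=\operatorname{Im}y>0$. Insert (4.4), keep the terms with $\mathsf a=\mathsf b$, and use convexity:
$$
p\ge\frac1{kN^{k-1}}\sum_{\mathsf b}y_{\mathsf b}\,p\,y_{\mathsf b}^*\ge y\,p\,y^*.
$$
In the same way $p\ge y^*py$. Thus $p^{-1/2}yp^{1/2}$ and $p^{1/2}yp^{-1/2}$ are contractions, and the three lines theorem gives $\|y\|\le1$.

Hence $\|\mathcal S[M]\|\le C$. In particular $\operatorname{tr}Y\le C$, which bounds the density of $\operatorname{tr}\mu$. For bounded $z$ and $\|V\|\le3$ we also get $\|M^{-1}\|\le C$.

### A.2 A lower bound for $Y$

Assume $\operatorname{tr}Y\ge\rho_0$. Let $W(u)$ be the fraction of eigenvalues of $\hat{\mathcal S}[Y]$ that are at most $u$, and let $u_0$ be the smallest eigenvalue. Since $\mathcal S[Y]\le M^{-1}Y(M^*)^{-1}$, the min-max principle shows that the fraction of eigenvalues of $Y$ that are at most $u$ does not exceed $W(Cu)$.

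For $u\ge u_0$ and $0<\varepsilon<1$, define the spectral projections
$$
Q=\mathbf 1(\hat{\mathcal S}[Y]\le u),\qquad Q'=\mathbf 1(Y\le u/\varepsilon),
$$
with normalized traces $a=W(u)$ and $a'\le W(Cu/\varepsilon)$. In the state $\hat{\mathcal S}[Q]/\operatorname{Tr}Q$ the expectation of $Y$ is at most $u$. This state therefore gives $Q'$ probability at least $1-\varepsilon$.

First take $\varepsilon=1/2n$. Measuring $Q'$ and using (A.2), we find
$$
\Big(1-\frac1{2n}\Big)\log\frac1{a'}\le\Big(1-\frac1n\Big)\log\frac1a+C.
$$
Start from $W(u_0)\ge1/d$ and iterate $O(\log\ell)$ times. This gives $W(\ell^Cu_0)\ge c$.

Next fix a small constant $\kappa>0$ and take $\varepsilon=(1-\sqrt\theta)\kappa$. By (A.1),
$$
(1-\varepsilon)a\le aa'+\theta\sqrt{a(1-a)a'(1-a')}.
$$
If $a'\le1-\kappa$, this implies $a/(1-a)\le\theta\,a'/(1-a')$. A bounded number of further steps gives $W(\ell^Cu_0)\ge1-\kappa$.

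Since $\|\hat{\mathcal S}[Y]\|\le C$, we conclude that $\rho_0\le\ell^Cu_0+C\kappa$. Choosing $\kappa$ small yields $\Gamma\ge\ell^{-C}$. As $\operatorname{Im}M^{-1}=-\Gamma$, it follows that $\|M\|\le\ell^C$. Equation (4.4) then gives $Y\ge\ell^{-C}$.

These bounds are uniform in $\eta$. By (4.6) we may pass to a limit along a sequence $\eta\downarrow0$. This gives a solution $M_0$ of (4.3) at the real point $E'$ with the same bounds.

### A.3 Mixing

Let $M$ be any solution of (4.3) at a real energy that obeys these bounds. Put $\mathcal T_0[x]=M\mathcal S[x]M^*$. In the variable $u=Y^{-1/2}xY^{-1/2}$ this map becomes
$$
\Phi[u]=\sum_\alpha R_\alpha^*uR_\alpha,\qquad R_\alpha=Y^{1/2}O_\alpha M^*Y^{-1/2}.
$$
By (4.4), $\Phi$ is unital and preserves the state
$$
\sigma(u)=\frac{\operatorname{tr}(uY^{1/2}\Gamma Y^{1/2})}{\operatorname{tr}(\Gamma Y)}.
$$
The norm $\|u\|_\sigma=\sigma(u^*u)^{1/2}$ agrees with $\|u\|_2$ up to a factor $\ell^C$. Expanding the square gives
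$$
\|u\|_\sigma^2-\|\Phi u\|_\sigma^2=\sum_\alpha\|uR_\alpha-R_\alpha\Phi[u]\|_\sigma^2\ge\ell^{-C}\sum_\alpha\|u'O_\alpha-O_\alpha u''\|_2^2,
$$
where
$$
u'=Y^{-1/2}uY^{1/2},\qquad u''=M^*Y^{-1/2}\Phi[u]Y^{1/2}(M^*)^{-1}.
$$
The last sum equals $s\big(\|u'\|_2^2+\|u''\|_2^2-2\operatorname{Re}\operatorname{tr}(u'^*\hat{\mathcal S}[u''])\big)$. By (A.1) it is at least $c\|u'-\operatorname{tr}u'\|_2^2$. Hence, for some $\gamma=\ell^{-C}$,
$$
\|\Phi u\|_\sigma^2\le\|u\|_\sigma^2-2\gamma\|u-\sigma(u)\|_\sigma^2.\tag{A.3}
$$
Thus $\Phi$ fixes the identity and has norm at most $1-\gamma$ on its orthogonal complement.

In the same variable, $x\mapsto M^*\mathcal S[x]M^*$ becomes $u\mapsto\Omega\,\Phi[u]$. Writing $M=Y^{1/2}(b+i)Y^{1/2}$ with $b$ Hermitian, we have $\Omega=(b-i)(b+i)^{-1}$. This matrix is unitary, and $\|1-\Omega\|_\sigma\ge\ell^{-C}$.

Suppose $\|u\|_\sigma=1$ and $\|u-\Omega\Phi u\|_\sigma=\varepsilon$. By (A.3), $\|u-\sigma(u)\|_\sigma^2\le\varepsilon/\gamma$. Consequently
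$$
|\sigma(u)|^2\ge1-\varepsilon/\gamma,\qquad|\sigma(u)|\,\|1-\Omega\|_\sigma\le\varepsilon+2\sqrt{\varepsilon/\gamma},
$$
which forces $\varepsilon\ge\ell^{-C}$. So $(1-\Omega\Phi)^{-1}$ is bounded by $\ell^C$ in the $\sigma$-norm.

To pass to the operator norm, use the Kadison-Schwarz inequality in the form $|(\Omega\Phi)^ju|^2\le\Phi^j[u^*u]$. For $j=\lceil\ell^2/\gamma\rceil$, the right-hand side is at most $2\|u\|_\sigma^2$ by (A.3). Since $\Omega\Phi$ is a contraction in operator norm,
$$
\|(1-\Omega\Phi)^{-1}\|\le j+\|(\Omega\Phi)^j(1-\Omega\Phi)^{-1}\|\le\ell^C.
$$
Replacing $x$ by $x^*$, we conclude that
$$
x\mapsto x-M\mathcal S[x]M\quad\text{has an inverse of norm at most }\ell^C.\tag{A.4}
$$

### A.4 Conclusion of the proof

For $M=M_0+x$, equation (4.3) reads
$$
x-M_0\mathcal S[x]M_0=M_0\mathcal S[x]\,x-(z-E')M_0(M_0+x).
$$
By (A.4) and the contraction principle, this has a unique solution in a ball of radius $\ell^{-C}$. The solution is analytic in a disc around $E'$ whose radius is also an inverse power of $\ell$.

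By uniqueness it agrees with $M(z)$ near the points $E'-i\eta$ of the chosen sequence, and hence throughout the lower half disc. Since $|E-E'|\le\ell\Delta$ and $C_*$ is large, part (a) follows. We now apply section A.3 to $M=M(E)$. Part (b) follows from (A.4) by a Neumann series, after decreasing $\delta$.

For part (c), let $\Pi_0[x]=Y\operatorname{tr}(\Gamma x)/\operatorname{tr}(\Gamma Y)$. The positive map $\mathcal T_0$ fixes $Y$, and its transpose with respect to $\operatorname{tr}(xy)$ fixes $\Gamma$. All powers of both maps are therefore bounded by $\ell^C$. Together with (A.3) this gives
$$
\|\mathcal T_0^j-\Pi_0\|\le\min\big(\ell^C,\,N^C(1-\gamma)^j\big)\le\ell^C(1-2\gamma')^j,\qquad\gamma'=c\gamma/\ell,
$$
and likewise for the transposes.

The resolvents of both maps are thus bounded by $\ell^C$ on the circles $|\zeta|=1-\gamma'$ and $|\zeta-1|=\gamma'/2$. For small enough $\delta$ the same holds for $\bar{\mathcal T}_{z,w}$ and its transpose. Contour integration gives the stated expansion, with an analytic simple eigenvalue $\lambda$ and a rank one projection $\Pi$. Both $\Pi-\Pi_0$ and its transpose are $O(\ell^C\delta)$. The bounds on $p$ and $p'$ now follow from
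$$
\Pi[x]=\frac{\Pi[1]\,\operatorname{tr}(\Pi^{T}[1]\,x)}{\operatorname{tr}\Pi[1]},\qquad\operatorname{tr}\Pi_0[1]\ge\ell^{-C}.
$$

For part (d), let $\Xi$ represent $x\mapsto M\mathcal E[x]M^*$ in the variable $u$. Its $\sigma$-norm is at most $\ell^C$, and
$$
\beta=\sigma(\Xi[1])=\frac d{mN^n}\,\frac{\operatorname{tr}Y\,\operatorname{tr}(\Gamma MM^*)}{\operatorname{tr}(\Gamma Y)}\ge\ell^{-C}.
$$
For $\|u\|_\sigma=1$ and $\xi=\|u-\sigma(u)\|_\sigma$, equation (A.3) gives
$$
\|(\Phi-\epsilon\Xi)u\|_\sigma^2\le1-2\gamma\xi^2-2\epsilon\beta+\ell^C(\epsilon\xi+\epsilon^2)\le1-\epsilon\beta,
$$
provided $\epsilon$ is a sufficiently high inverse power of $\ell$. The map remains a strict contraction for $z,w$ within $\delta$ of $E$, after decreasing $\delta$ once more. Returning to the operator norm costs a factor $N^C$. ∎

## References

[1] J.B. French and S.S.M. Wong, *Validity of random matrix theories for many-particle systems*, Phys. Lett. B 33 (1970) 449.

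[2] O. Bohigas and J. Flores, *Two-body random Hamiltonian and level density*, Phys. Lett. B 34 (1971) 261.

[3] K.K. Mon and J.B. French, *Statistical properties of many-particle spectra*, Ann. Phys. 95 (1975) 90.

[4] S. Sachdev, *Bekenstein-Hawking entropy and strange metals*, Phys. Rev. X 5 (2015) 041025.

[5] T.A. Brody et al., *Random-matrix physics: spectrum and strength fluctuations*, Rev. Mod. Phys. 53 (1981) 385.

[6] J.J.M. Verbaarschot and M.R. Zirnbauer, *Replica variables, loop expansion, and spectral rigidity of random-matrix ensembles*, Ann. Phys. 158 (1984) 78.

[7] L. Benet, T. Rupp and H.A. Weidenmüller, *Spectral properties of the k-body embedded Gaussian ensembles of random matrices*, Ann. Phys. 292 (2001) 67, cond-mat/0010426.

[8] M. Srednicki, *Spectral statistics of the k-body random-interaction model*, cond-mat/0207201.

[9] Y. Jia and J.J.M. Verbaarschot, *Spectral fluctuations in the Sachdev-Ye-Kitaev model*, arXiv:1912.11923.

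[10] J.S. Cotler et al., *Black holes and random matrices*, arXiv:1611.04650.

[11] A. Altland and D. Bagrets, *Quantum ergodicity in the SYK model*, arXiv:1712.05073.

[12] P. Saad, S.H. Shenker and D. Stanford, *A semiclassical ramp in SYK and in gravity*, arXiv:1806.06840.

[13] A. Raz and M. Youssef, *The late time ramp from chord diagrams in the double-scaled SYK model*, arXiv:2507.12543; Y. Li, *The late-time ramp of the double-scaled SYK model from the large-n tail of cactus diagram*, arXiv:2608.27627.

[14] M. Berkooz, N. Brukner, V. Narovlansky and A. Raz, *Multi-trace correlators in the SYK model and non-geometric wormholes*, arXiv:2104.03336.

[15] R. Feng, G. Tian and D. Wei, *Spectrum of SYK model II: central limit theorem*, arXiv:1806.05714.

[16] L. Benigni and G. Cipolloni, *Local law and delocalization for the Sachdev-Ye-Kitaev model*, arXiv:2608.03771.

[17] G. Cipolloni, L. Erdős and D. Schröder, *On the spectral form factor for random matrices*, arXiv:2109.06712.

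[18] T. Krüger and Y. Nemish, *Mesoscopic spectral CLT for block correlated random matrices*, arXiv:2303.17020.

[19] M. Ippoliti, *Provable random-matrix spectral ramp in a static, geometrically local Hamiltonian*, arXiv:2606.30635.

[20] C.-F. Chen, J. Garza-Vargas, J.A. Tropp and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.

[21] L. Erdős and A. Knowles, *The Altshuler-Shklovskii formulas for random band matrices I: the unimodular case*, Commun. Math. Phys. 333 (2015) 1365.

[22] L. Erdős, M. Salmhofer and H.-T. Yau, *Quantum diffusion of the random Schrödinger evolution in the scaling limit*, Acta Math. 200 (2008) 211.

[23] O.H. Ajanki, L. Erdős and T. Krüger, *Stability of the matrix Dyson equation and random matrices with correlations*, Probab. Theory Relat. Fields 173 (2019) 293.

[24] J.W. Helton, R. Rashidi Far and R. Speicher, *Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints*, Int. Math. Res. Not. (2007) rnm086.

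[25] E.H. Lieb and M.B. Ruskai, *Proof of the strong subadditivity of quantum-mechanical entropy*, J. Math. Phys. 14 (1973) 1938.
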